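\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\CC}[1]{\mathbb{C}^{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\denv}{d_{\mathrm{env}}}
\newcommand{\iden}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{An elementary proof that coherent information is generically positive when the output is larger than the environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a quantum channel with input dimension at least two, defined by a Haar-random Stinespring isometry. Singh and Datta proved that its coherent information is almost surely positive if the output dimension exceeds the environment dimension, and that the same holds for its complement if the environment dimension is the larger one. Their proof rests on the analytic perturbation theory of eigenvalues. We give a short, self-contained proof that uses Klein's inequality twice, together with the fact that a Gaussian matrix almost surely has full rank. The entropy estimate involves no expansion, derivative or limit. It gives an explicit input state and a closed-form positive lower bound for every channel that satisfies a rank condition due to Siddhu.
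\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel $\Phi$ divides its input between a receiver and an environment, and the environment's share is described by a complementary channel $\Phi_c$. The rate at which $\Phi$ can carry quantum information is governed by the difference between the entropies of the two shares. Write $S(\rho)=-\Tr\rho\log\rho$, with logarithms to base $2$, and set
\begin{equation}
I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)],\qquad \Q^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi).
\end{equation}
The second quantity is the \emph{coherent information} of $\Phi$. The coding theorem of Lloyd, Shor and Devetak \cite{Lloyd,Shor,Devetak} gives the \emph{quantum capacity} as
\begin{equation}\label{eq:LSD}
\Q(\Phi)=\lim_{n\to\infty}\frac1n\,\Q^{(1)}(\Phi^{\otimes n})\ \geq\ \Q^{(1)}(\Phi).
\end{equation}
No fixed $n$ detects positive capacity for all channels \cite{Unbounded}. Singh and Datta \cite[Theorem 3.3]{SD} showed that $n=1$ nevertheless suffices for almost every channel whose input is non-trivial and whose output is larger than its environment. The word ``almost'' is needed, because some such channels have zero capacity \cite{CRS}.

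The underlying mechanism is that mixing a pure input with a small amount $t$ of another state can raise one of the two entropies by order $t\log(1/t)$ and the other by at most order $t$. Leung and Watrous \cite{LW} used this, with explicit estimates, for complements of qubit Pauli channels. Siddhu \cite[Theorem 1]{Siddhu} derived from it a general rank criterion for positive coherent information by perturbing eigenvalues. Singh and Datta \cite{Detecting} proved a more general criterion using Rellich's theorem on analytic eigenvalues, and their proof of generic positivity in \cite{SD} verifies the rank criterion for a random channel. More recently, further perturbative criteria were developed in \cite{WMF}, and the case of a positive definite Choi matrix was revisited, again with nearly pure inputs, in \cite[Supplemental Material]{Das}.

\subsection{Summary of main results}

We reprove the theorem of Singh and Datta in full (Theorem~\ref{thm:main}). We keep the nearly pure inputs of \cite{Siddhu,Detecting} and the Gaussian model of the Haar measure used in \cite{SD}. Each of the three parts of the argument becomes simpler.
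\begin{itemize}
\item \emph{Entropy.} Two applications of Klein's inequality replace Rellich's theorem, degenerate first-order perturbation theory and the differentiation of the entropy.
\item \emph{Genericity.} We look at just two Gaussian vectors in the range of the isometry. The minimal output and environment dimensions, and their almost sure values from \cite{Kukulski}, are not needed.
\item \emph{Measurability.} The events in question are unions of open sets. The continuity theorems for capacities and for Stinespring dilations are not needed.
\end{itemize}
The two ways in which we use Klein's inequality are known from the theory of capacity per unit cost \cite{Verdu,SW,DPW}, where they bound the information carried by a rarely used signal from below and from above; see in particular the proof of \cite[Theorem 5]{DPW}. Our observation is that the rank criterion follows at once if the lower bound is applied to the receiver and the upper bound to the environment.

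The argument also makes the criterion quantitative (Lemma~\ref{lem:key}). For channels that satisfy it, we thus obtain a concrete lower bound on the capacity, of the kind asked for in \cite[Section 4]{SD}. The same lemma gives the Lebesgue-measure and boundary statements of \cite{SD} (Theorem~\ref{thm:boundary}).

\subsection{Outline}

Section~\ref{sec:prereq} fixes notation and recalls three textbook facts. Section~\ref{sec:main} proves the entropy estimate and presents its consequences, and Section~\ref{sec:end} concludes. Appendix~\ref{app:random} contains the standard facts about random channels that we use, and Appendix~\ref{app:main} completes the proof of Theorem~\ref{thm:main}.

\section{Prerequisites}\label{sec:prereq}

Let $\M{d}$ be the space of complex $d\times d$ matrices, with identity $\iden_d$. A \emph{state} is a positive semi-definite matrix of unit trace. The letters $\psi$ and $\phi$ denote \emph{pure} states, that is, rank-one projections. An isometry $V:\CC{d}\to\CC{\dout}\otimes\CC{\denv}$ defines the complementary channels
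\begin{equation}\label{eq:stine}
\Phi(X)=\Tr_{\mathrm{env}}(VXV^\dagger),\qquad \Phi_c(X)=\Tr_{\mathrm{out}}(VXV^\dagger).
\end{equation}
Every channel arises in this way, and we do not assume that $\dout$ or $\denv$ is minimal. Exchanging the tensor factors exchanges $\Phi$ and $\Phi_c$, so $I_c(\rho;\Phi_c)=-I_c(\rho;\Phi)$. We write $\Omega_{d,\dout}$ for the convex set of channels from $\M{d}$ to $\M{\dout}$.

We use the following facts.
\begin{itemize}
\item[(F1)] \emph{Schmidt decomposition.} The two marginals of a pure bipartite state have the same non-zero eigenvalues, with multiplicity. In particular, this holds for $\Phi(\psi)$ and $\Phi_c(\psi)$.
\item[(F2)] Every state $\rho$ satisfies $\range\Phi(\rho)\subseteq\range\Phi(\iden_d)$, because $0\leq\Phi(\rho)\leq\Phi(\iden_d)$.
\item[(F3)] \emph{Klein's inequality.} If $\alpha$ and $\beta$ are states and $\beta$ is invertible, then $S(\alpha)\leq-\Tr\alpha\log\beta$.
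\end{itemize}
To check (F3), take orthonormal eigenbases $u_i$ of $\alpha$ and $w_j$ of $\beta$, with eigenvalues $p_i$ and $q_j$. The scalar inequality $p\ln(p/q)\geq p-q$ gives
\[
\Tr\alpha\ln\alpha-\Tr\alpha\ln\beta=\sum_{i,j}|\langle u_i|w_j\rangle|^2\,p_i\ln\frac{p_i}{q_j}\ \geq\ \sum_{i,j}|\langle u_i|w_j\rangle|^2(p_i-q_j)=0 .
\]

\section{Main results}\label{sec:main}

We start with a single channel. Suppose that some pure input already fills the whole environment, but does not fill the part of the output space that the channel can reach. Siddhu's criterion \cite[Theorem 1]{Siddhu} says that the coherent information is then positive. We prove it in the following explicit form.

\begin{lemma}\label{lem:key}
Let $\Phi$ be given by Eq.~\eqref{eq:stine}, and suppose that a pure state $\psi$ satisfies
\begin{equation}\label{eq:rank}
\rank\Phi(\psi)=\denv<\rank\Phi(\iden_d).
\end{equation}
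Let $a$ and $b$ be the smallest non-zero eigenvalues of $\Phi(\iden_d/d)$ and $\Phi(\psi)$, respectively. Then
\[
\Q^{(1)}(\Phi)\ \geq\ \tfrac12\,a\,b^{1/a}\ >\ 0 .
\]
\end{lemma}

\begin{proof}
For $0\leq t\leq1$, put
\[
\rho_t=(1-t)\psi+t\,\iden_d/d,\qquad B_t=\Phi(\rho_t),\qquad E_t=\Phi_c(\rho_t).
\]
By (F2), we may regard each $B_t$ as a state on $W=\range\Phi(\iden_d)$, where $B_1\geq a\iden_W$. By (F1) and Eq.~\eqref{eq:rank}, we have $S(B_0)=S(E_0)$ and $E_0\geq b\iden_{\denv}$.

Let $t>0$, so that $B_t\geq tB_1$ is invertible on $W$. Since $\rank B_0<\dim W$, some unit vector $v\in W$ has $B_0v=0$, and hence $\langle v|B_t|v\rangle\leq t$. So $B_t$ has an eigenvalue at most $t$, and the positive semi-definite operator $-\log B_t$ has trace at least $\log(1/t)$. As $B_1\geq a\iden_W$, it follows that $-\Tr B_1\log B_t\geq a\log(1/t)$.

Now apply Klein's inequality to the pairs $(B_0,B_t)$ and $(E_t,E_0)$:
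\begin{alignat}{2}
S(B_t)&=-(1-t)\Tr B_0\log B_t-t\Tr B_1\log B_t&&\ \geq\ (1-t)S(B_0)+ta\log\frac1t, \label{eq:B}\\
S(E_t)&\leq-(1-t)\Tr E_0\log E_0-t\Tr E_1\log E_0&&\ \leq\ (1-t)S(E_0)+t\log\frac1b. \label{eq:E}
\end{alignat}
Subtracting gives $I_c(\rho_t;\Phi)\geq t\log(b/t^{a})$. At $t=\frac12b^{1/a}$, the right-hand side equals $\frac12ab^{1/a}$.
\end{proof}

We now turn to random channels, which are sampled as in \cite{SD,Kukulski}.
\begin{itemize}
\item Fix positive integers $d$, $\dout$ and $\denv$ with $2\leq d\leq\dout\denv$.
\item Let $V$ consist of the first $d$ columns of a Haar-random unitary on $\CC{\dout}\otimes\CC{\denv}$.
\item Define $\Phi$ and $\Phi_c$ by Eq.~\eqref{eq:stine}. The law of $\Phi$ on $\Omega_{d,\dout}$ is the \emph{Stinespring measure} $\mu_{\denv}$.
\end{itemize}
When $\dout>\denv$, condition \eqref{eq:rank} holds almost surely, because one Gaussian $\dout\times\denv$ matrix has rank $\denv$ while two of them side by side have larger rank. This step is written out in Appendix~\ref{app:main}, and it yields the main theorem.

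\begin{theorem}[Singh and Datta {\cite[Theorem 3.3]{SD}}]\label{thm:main}
Let $2\leq d\leq\dout\denv$, and let $\Phi\in\Omega_{d,\dout}$ have law $\mu_{\denv}$.
\begin{itemize}
\item If $\dout>\denv$, then $\Q(\Phi)\geq\Q^{(1)}(\Phi)>0$ with probability one.
\item If $\dout<\denv$, then $\Q(\Phi_c)\geq\Q^{(1)}(\Phi_c)>0$ with probability one.
\end{itemize}
\end{theorem}

One can also sample a channel from the normalized Lebesgue measure on $\Omega_{d,\dout}$. Here volume, interior and boundary all refer to the affine hull of this set. Lemma~\ref{lem:key} handles this case directly. For $\dout=d$, the next statement is \cite[Theorems 3.4 and 3.5]{SD}.

\begin{theorem}\label{thm:boundary}
Let $d\geq2$. Every $\Phi\in\Omega_{d,\dout}$ with $\Q^{(1)}(\Phi_c)=0$ is a boundary point of $\Omega_{d,\dout}$. In particular, $\Q(\Phi_c)\geq\Q^{(1)}(\Phi_c)>0$ for Lebesgue-almost every $\Phi\in\Omega_{d,\dout}$.
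\end{theorem}

\begin{proof}
An interior point can be written as $\Phi=(1-s)\Psi+s\Delta$, where $0<s<1$, $\Psi$ is a channel, and $\Delta(X)=\Tr(X)\iden_{\dout}/\dout$. Therefore $\Phi(\psi)$ is invertible for every pure $\psi$, and so is $(\Phi\otimes\mathrm{id})(\omega)$ for a maximally entangled state $\omega$ on $\CC{d}\otimes\CC{d}$. The latter matrix and $\Phi_c(\iden_d/d)$ are the two marginals of the pure state $(V\otimes\iden_d)\omega(V\otimes\iden_d)^\dagger$. By (F1),
\[
\rank\Phi_c(\psi)=\dout<d\,\dout=\rank\Phi_c(\iden_d).
\]
This is condition \eqref{eq:rank} for $\Phi_c$, whose environment is $\CC{\dout}$, so $\Q^{(1)}(\Phi_c)>0$. The second claim follows because the boundary of a convex set has Lebesgue measure zero.
\end{proof}

\section{Conclusion}\label{sec:end}

The theorem of Singh and Datta reduces to the two inequalities \eqref{eq:B} and \eqref{eq:E} and a rank count for Gaussian matrices. Two questions lie beyond this argument.
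\begin{itemize}
\item The bound in Lemma~\ref{lem:key} is very small in high dimensions, since $a<1/\denv$ and $b\leq1/\denv$. How far can its dependence on $a$ and $b$ be improved?
\item Condition \eqref{eq:rank} cannot hold when $\dout\leq\denv$. The question in \cite{SD} about the coherent information of the random channel itself in that range is not addressed here.
\end{itemize}

\appendix

\section{Random quantum channels}\label{app:random}

\noindent\textbf{Gaussian matrices.} We call a vector or matrix \emph{Gaussian} if its entries are independent standard complex Gaussian variables. A Gaussian vector lies in a given proper subspace with probability zero. Applying this to one column at a time shows that a Gaussian $m\times n$ matrix has rank $\min\{m,n\}$ almost surely.

\medskip
\noindent\textbf{Haar isometries.} Apply the Gram--Schmidt procedure to $N=\dout\denv$ independent Gaussian vectors $g_1,\dots,g_N\in\CC{N}$. The procedure commutes with unitaries, and the Gaussian law is unitarily invariant. The resulting unitary matrix therefore has a left-invariant law, which is the Haar measure (see also \cite{Mezzadri}). We may thus realize the random isometry $V$ as the orthonormalization of $g_1,\dots,g_d$, and its range then contains these vectors.

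\medskip
\noindent\textbf{Measurability.} If $\hat\rho$ is a purification of $\rho$, then (F1) gives $I_c(\rho;\Phi)=S[\Phi(\rho)]-S[(\Phi\otimes\mathrm{id})(\hat\rho)]$. This expression does not depend on the choice of $V$, and it is continuous in $\Phi$. Hence the events
\[
\{\Phi:\Q^{(1)}(\Phi)>0\}=\bigcup_\rho\{\Phi:I_c(\rho;\Phi)>0\},\qquad
\{\Phi:\Q^{(1)}(\Phi_c)>0\}=\bigcup_\rho\{\Phi:I_c(\rho;\Phi)<0\}
\]
are open in $\Omega_{d,\dout}$, and in particular Borel.

\section{Proof of the main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\dout>\denv$. Since $d\geq2$, the range of $V$ contains the independent Gaussian vectors $g_1$ and $g_2$. Let $\psi$ and $\phi$ be the pure inputs that $V$ maps onto their directions. Reshaping $g_1$ and $g_2$ into $\dout\times\denv$ matrices $G$ and $H$, we have $\Phi(\psi)\propto GG^\dagger$ and $\Phi(\phi)\propto HH^\dagger$. By (F2), the columns of both $G$ and $H$ lie in $\range\Phi(\iden_d)$. Hence, almost surely,
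\[
\rank\Phi(\psi)=\rank G=\denv<\min\{\dout,2\denv\}=\rank\,[\,G\ \ H\,]\leq\rank\Phi(\iden_d).
\]
Lemma~\ref{lem:key} and Eq.~\eqref{eq:LSD} give the first claim. The second follows by exchanging the two tensor factors, which turns $V$ into a Haar-random isometry for $\Phi_c$.
\end{proof}

\end{document}
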